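# On the Term of Order $n^{-1/2}$ in Glivenko-Cantelli Boundary Crossing Probabilities

Claude

*Autonomous unpublished manuscript*

**0.** Let $D_n$ be the error of the $n$-th empirical distribution function of independent uniformly distributed observations. Müller [12] proved that $\sqrt n\,(D_n,D_{n+1},\dots)$ converges in distribution to a Gaussian process with two parameters, and he bounded the speed of this convergence by $o(n^{-1/6+\varepsilon})$. He did so for the Prokhorov distance, and for the probability that all errors from the $n$-th on stay between two given bounds. This paper determines the leading error term for that probability. If the bounds are separated, satisfy Müller's condition at the edges of the domain, and are Hölder continuous with an exponent $\alpha>\frac12$, the error is
$$A\,n^{-1/2}+O(n^{-1/2-c})\qquad(c>0)$$
(Theorem 1). If the bounds are also finite and symmetric, the first term amounts to an explicit displacement of the bounds, and $A>0$ (Theorem 2). The speed is then exactly $n^{-1/2}$.

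The best published estimate known to the author is $O(n^{-1/2}\log^2n)$. It follows from Müller's argument and the coupling of Komlós, Major and Tusnády [11] (see [3] for a detailed proof of the coupling). No bound on the uniform error of a coupling can remove the logarithm, because that error is at least of order $n^{-1/2}\log n$ even for a single $D_n$ ([4], Section 4.4). We make no claim about the Prokhorov distance. For random walks, which have one parameter, the order $n^{-1/2}$ between Lipschitz bounds is due to Nagaev [13], and correction terms were found by Siegmund [14], Siegmund and Yuh [15] and Keener [10], among others. Statistical uses of the two-parameter limit are given by Hjort and Fenstad [8].

The difficulty is that each of about $\log n$ scales might contribute a term of order $n^{-1/2}$. We do not estimate these terms separately. We show instead that $\sqrt n$ times their sum is the same for all $n$ between $N$ and $2N$, up to a negative power of $N$, which forces it to converge.

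Several tools are borrowed. The coarse scales are coupled by the dyadic scheme of [11], with uniform variables added to the counts as in [2]. On the fine scales we use the fact that a sheet is locally a sum of two processes with one parameter (cp. [5]). Lemma 2 is an integrated lattice version of the reflection calculation of [15]. We also use Lindeberg's replacement method and Stein's exchangeable pairs.

**1.** Let $X_1,X_2,\dots$ be independent and uniform on $[0,1]$, with empirical distribution functions $F_k$, and put $D_k(s)=F_k(s)-s$. Let $\Delta$ be the continuous centered Gaussian process with
$$E\Delta(t,s)\Delta(t',s')=(t\wedge t')(s\wedge s'-ss').$$
For functions $g_1,g_2$ on $[1,\infty)\times[0,1]$ put
$$Z_n=[g_1(k/n,s)<\sqrt n\,D_k(s)<g_2(k/n,s)\text{ for all }k\ge n,\ s\in[0,1]],$$
$$Z=[g_1(t,s)<t^{-1}\Delta(t,s)<g_2(t,s)\text{ for all }t\ge1,\ s\in[0,1]].$$
Distances between points $z=(t,s)$ are taken in the maximum norm. We assume, for some $\alpha\in(\frac12,1]$ and $H\ge1$:

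(a) $|g_i(z)-g_i(z')|\le H|z-z'|^\alpha$ whenever $|z-z'|\le1$;

(b) $g_2-g_1\ge1/H$;

(c) $g_1\le-1/H$ and $g_2\ge1/H$ wherever $s(1-s)/t\le1/H$.

In place of (a) we also allow $g_1\equiv-\infty$ or $g_2\equiv+\infty$.

**Theorem 1.** *Assume* (a)–(c) *with $\alpha>\frac12$, and put $c=(2\alpha-1)/5000$. There is a number $A=A(g_1,g_2)$ such that for all $n$*
$$|PZ_n-PZ-An^{-1/2}|\le Cn^{-1/2-c},\qquad|A|\le C,$$
*where $C$ depends only on $\alpha$ and $H$. In particular $|PZ_n-PZ|\le2Cn^{-1/2}$.*

Constant bounds give the following result on the largest error after the $n$-th observation.

**Corollary.** *Let $F(a)=P[\sup_{t\ge1,s}|\Delta(t,s)|/t<a]$. Uniformly in $a\ge a_0>0$,*
$$P[\sqrt n\,|D_k(s)|<a\text{ for all }k\ge n\text{ and all }s]=F(a)+A(-a,a)\,n^{-1/2}+O(n^{-1/2-1/5000}).$$

The proof of Theorem 1 ends in Section 4. We have not tried to make $c$ large.

Throughout, $N$ is a large power of 2 and $N\le n\le2N$. Put
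$$\varepsilon=n^{-1/2},\qquad L=\log^2N,\qquad K=N^{(2\alpha-1)/20}.$$
Let $T,\delta,r_1,r$ be the smallest integer powers of 2 not less than $L$, $K/N$, $K^{1.01}/N$, $K^4/N$, respectively. Put $\eta=1/T$ and $Q=[1,T]\times[\eta,1-\eta]$. It is essential that all these quantities except $\varepsilon$ depend on $N$ but not on $n$.

Constants $C$ depend only on $\alpha$ and $H$ and may change from line to line. Both $x\lesssim y$ and $x=\tilde O(y)$ mean $|x|\le L^Cy$. Thus
$$\sqrt\delta\asymp\varepsilon K^{1/2},\qquad r\le r^\alpha\lesssim\varepsilon K^{-6},\qquad N^{-1/4}\le K^{-5}.\tag{1}$$
A quantity or probability that is $O(N^{-k})$ for every $k$ is called *negligible*. Bounds on random quantities are understood to hold outside an event of negligible probability. Such events may be ignored in expectations, since all variables that we integrate have second moments at most $N^C$.

Put $Y(t,s)=\varepsilon\sum_{i\le nt}(1_{[X_i\le s]}-s)$. The points $(i/n,X_i)$, $i\le nT$, are the *sample points*. Write $f(R)$ for the increment of $f$ over a rectangle $R=(t,t']\times(s,s']$, and $|R|$ for its area. Simultaneously for all $R\subset[0,T]\times[0,1]$,
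$$|Y(R)|\le L(\sqrt{|R|}+\varepsilon),\qquad|\Delta(R)|\le L(\sqrt{|R|}+1/N).\tag{2}$$
Moreover
$$|Y(t,s)|\vee|\Delta(t,s)|\le t/2H\quad\text{if }t\ge1,\ (t,s)\notin[1,T]\times[2\eta,1-2\eta].\tag{3}$$
These bounds follow from Bernstein's inequality on a fine grid, the inequality $P[\|D_k\|_\infty>x]\le Ce^{-2kx^2}$ of [6], and their Gaussian counterparts. The exceptional probability is at most $N^Ce^{-L/C}$.

Define
$$h^+=t\,(g_2\wedge L^2),\qquad h^-=t\,((-g_1)\wedge L^2),\qquad M^\pm(f)=\sup_Q(\pm f-h^\pm).$$
On $Q$ the functions $h^\pm$ have Hölder constants $\lesssim1$, and $h^++h^-\ge1/H$. By (a), (c) and (1)–(3), up to negligible events,
$$Z=[M^\pm(\Delta)<0],\qquad[M^\pm(Y)<-\varepsilon/K]\subset Z_n\subset[M^\pm(Y)<\varepsilon/K],\tag{4}$$
where each bracket requires both inequalities. Let $\mathcal N^\pm(u)$ be the set of points of $Q$ at which $\pm\Delta-h^\pm\ge M^\pm(\Delta)-u$.

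**Lemma 1.** *For $u\ge1/N$ and $1/N\le d\le\eta$,*

(i) $P[\operatorname{diam}\mathcal N^\pm(u)>d]\lesssim u/\sqrt d$;

(ii) $P[|M^+(\Delta)+M^-(\Delta)|\le u]\lesssim u$.

*Proof.* (i) By symmetry take the sign $+$. Cover $[\eta,1-\eta]$ by consecutive intervals $J$ of length $d/2$, and let $J^*$ be the concentric open interval of triple length. Let $G_J$ be the maximum of $\Delta-h^+$ over $Q\cap\{s\in J\}$ minus its maximum over $Q\cap\{s\notin J^*\}$. If two points of $\mathcal N^+(u)$ differ by more than $d$ in $s$, then $|G_J|\le u$ for some $J$. On the other hand $G_J>0$ holds for at most three $J$.

Let $\phi(t,s)$ be $t\wedge1$ times the trapezoid that equals 1 on $J$ and 0 off $J^*$. Its Cameron-Martin norm is $\|\phi\|=\|\partial_t\partial_s\phi\|_2\lesssim d^{-1/2}$. Adding $\lambda\phi$ to $\Delta$ adds $\lambda$ to $G_J$. For $0\le\lambda\le1/(L\|\phi\|)$ the Cameron-Martin density is at least $e^{-2}$ outside a negligible event. Hence, up to a negligible term,
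$$P[|G_J|\le u]\le e^2P[|G_J-\lambda|\le u].$$
For $\lambda=3u,6u,\dots$ the events on the right are disjoint and imply $G_J>0$. Summing over the admissible $\lambda$ and over $J$ gives $\sum_JP[|G_J|\le u]\lesssim u/\sqrt d$. If no $\lambda$ is admissible, (i) is trivial.

For the $t$-coordinate use a trapezoid in $t$ times the trapezoid in $s$ that equals 1 on $[\eta,1-\eta]$ and vanishes at 0 and 1.

(ii) We may assume $u<1/2H$. The sum in question is the maximum over $Q\times Q$ of $\Delta(z)-\Delta(z')-h^+(z)-h^-(z')$. By (2), pairs with $|z-z'|\le L^{-C}$ give values below $-1/2H$. The other pairs are covered by $\tilde O(1)$ products of two squares at distance at least $L^{-C}/2$ from each other. For each product there is a $\phi$ with $\|\phi\|\lesssim1$ that equals 1 on the first square and 0 on the second. Conditioning on the component of $\Delta$ orthogonal to $\phi$ shows that the maximum over the product has a density bounded by $\|\phi\|$. ∎

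**2.** We next compare the maxima of discrete and Brownian bridges. Let $S$ be one of the following processes.

- The walk with steps $1_{[X_i\le p]}-p$. Here put $\sigma^2=p(1-p)$ and $\gamma=1-2p$.
- The compensated Poisson process of rate 1. Here put $\sigma^2=\gamma=1$.

Let $l\in(0,1]$ be the first strictly positive value of $S$, and put
$$\rho=\frac{El^2}{2El},\qquad\bar\rho=\rho-\frac\gamma6.$$
For the walk we also write $\rho(p)$ and $\bar\rho(p)$. In the Poisson case $l$ is uniform on $(0,1)$ (the ladder height formula of ruin theory, [7], Chapter XII), so that $\bar\rho=\frac16$.

The maximum of a Brownian bridge from $a$ to $a'$ with total variance $B$ exceeds $y\ge a\vee a'$ with probability $e^{-\psi}$, where $\psi=2(y-a)(y-a')/B$. Put
$$\Pi(x;a,a',B)=\frac{a'-a}{3B}\int_{x\vee a\vee a'}^\infty(1+\psi)e^{-\psi}\,dy.$$
This is unchanged by a common translation of $x,a,a'$ and by a common dilation of $x,a,a',\sqrt B$.

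**Lemma 2.** *Let $\eta\le p\le1-\eta$ and $K/2\le b\lesssim K$, and let $\xi\lesssim\sqrt b$ be a possible value of $S_b$. Let $m$ have the law of $\sup_{u\le b}S_u$ given $S_b=\xi$. Let $m^0$ be the maximum of a Brownian bridge from $0$ to $\xi$ with total variance $B=\sigma^2b$.*

(i) *The variables can be coupled so that $m-m^0\lesssim1$.*

(ii) *Uniformly in real $x$,*
$$E(m-x)_+-E(m^0-x)_+=-\bar\rho\,P[m^0>x]+\gamma\,\Pi(x;0,\xi,B)+\tilde O(K^{-1/50}).$$

(iii) *$\bar\rho(p)-\bar\rho(p')\lesssim K^{-1/50}$ if $p'\in[\eta,1-\eta]$ and $|p-p'|\le K^{-2}$.*

*Parts* (i) *and* (ii) *also hold for $-S$, with the same $\bar\rho$ and with $-\gamma$ in place of $\gamma$.*

*Proof.* (i) By [11], Theorem 3, the counting function $\nu$ of $k$ independent uniform points can be coupled with a standard Brownian bridge $\zeta$ so that
$$P\Big[\sup_u|\nu(u)-ku-\sqrt k\,\zeta(u)|>C\log k+x\Big]\le Ce^{-x/C}.$$
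In the Poisson case $m$ is distributed as $\sup_{u\le1}(\nu(u)-bu)$ with $k=b+\xi$. For the walk it is distributed as $\sup_{u\le1}((1-p)\nu_1(u)-p\nu_2(u))$, with independent samples of sizes $k=bp+\xi$ and $b-k$. In both cases the approximating bridge runs from 0 to $\xi$ and has total variance $B+\gamma\xi$. Since $\sqrt{B+\gamma\xi}-\sqrt B\lesssim1$, (i) follows.

(ii) Both maxima are at least $\xi_+$. It therefore suffices to show that
$$P[m>y]-e^{-\psi}\Big\{1-\frac{2\bar\rho(2y-\xi)}B+\frac{\gamma\xi(1+\psi)}{3B}\Big\},\qquad\psi=\frac{2y(y-\xi)}B,\tag{5}$$
has integral $\tilde O(b^{-0.02})$ over every half-line in $[\xi_+,\infty)$. The density of $m^0$ is $\lesssim b^{-1/2}$, so by (i) the expression (5) is $\lesssim b^{-1/2}$. Its integral beyond $y_1=L^C\sqrt b$ is negligible for large $C$. We may thus assume $\xi_++b^{0.48}\le y\le y_1$. Put
$$v=y-\xi,\qquad w=y+v,\qquad\omega=b^{-0.38}.$$

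Let $p_u(x)=P[S_u=x]$, let $\varphi_u$ be the centered normal density with variance $\sigma^2u$, and put $q_u=\varphi_u-\frac16\gamma\sigma^2u\,\varphi_u'''$. For $b^{0.94}\le u\le b$, $x\lesssim\sqrt b$ and $j\le4$ we have
$$p_u=q_u+\tilde O(\omega^2)\varphi_u,\qquad\varphi_u^{(j)}\lesssim\omega^j\varphi_u,\qquad(q_u-\varphi_u)^{(j)}\lesssim\omega^{j+1}\varphi_u.\tag{6}$$
The first relation holds at the possible values of $S_u$. It follows from Stirling's formula, because $x^3/u^2\lesssim\omega$ and $x^4/u^3\lesssim\omega^2$. For $u<b^{0.94}$ and $|x|\ge b^{0.48}/2$, Bernstein's inequality gives $p_u(x)\le2\exp(-b^{0.02}/C)$. Terms of this size remain negligible after division by $\varphi_b(w)$ or $p_b(\xi)$, which exceed $\exp(-L^C)$. We omit them.

Let $\tau=\tau_y$ be the time of first passage above $y$, and let $\Omega=\Omega_y=S_\tau-y\in(0,1]$. Let $E^*$ denote expectation for the unconditioned process, restricted to $[\tau\le b-b^{0.94}]$. The Markov property gives
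$$P[\tau\le b,\ S_b=\xi]=E^*p_{b-\tau}(-v-\Omega),\qquad p_b(w')=E^*p_{b-\tau}(w'-S_\tau)\tag{7}$$
for every possible value $w'$ of $S_b$ with $|w'-w|\le2b^{1/4}$. The second identity and (6) imply $E^*\varphi_{b-\tau}(v)\le2\varphi_b(w)$.

Consider $G(w')=q_b(w')-E^*q_{b-\tau}(w'-S_\tau)$ for real $w'$ in the same range. By (6) and (7), $G^{(j)}\lesssim\omega^j\varphi_b(w)$ throughout, and $G\lesssim\omega^2\varphi_b(w)$ on a lattice of span 1. Interpolation shows that $G$ and $G'$ are $\lesssim\omega^2\varphi_b(w)$ for $|w'-w|\le b^{1/4}$. A central second difference with step $b^{1/4}$ then gives
$$G''(w)\lesssim(\omega^2b^{-1/2}+\omega^4b^{1/2})\varphi_b(w)\lesssim b^{-1.02}\varphi_b(w).$$
Using (6) again we obtain
$$\begin{aligned}E^*q_{b-\tau}(v-\Omega)&=q_b(w)+\tilde O(\omega^2)\varphi_b(w),\\E^*\varphi'_{b-\tau}(v)&=\varphi_b'(w)+\tilde O(\omega^2)\varphi_b(w),\\E^*\varphi''_{b-\tau}(v)&=\varphi_b''(w)+\tilde O(b^{-1.02})\varphi_b(w).\end{aligned}\tag{8}$$

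The function $\varphi_u$ is even and satisfies $\sigma^2u\varphi_u'''(v)=-v\varphi_u''(v)-2\varphi_u'(v)$. Therefore
$$q_u(-v-\Omega)=q_u(v-\Omega)+2\Omega\varphi_u'(v)-\tfrac\gamma3\big(v\varphi_u''(v)+2\varphi_u'(v)\big)+\tilde O(\omega^2)\varphi_u(v).$$
Inserting this and (8) into (7) yields
$$\begin{aligned}p_b(\xi)P[m>y]={}&q_b(w)+2\rho\varphi_b'(w)-\tfrac\gamma3\big(v\varphi_b''(w)+2\varphi_b'(w)\big)\\&+2E^*(\Omega-\rho)\varphi'_{b-\tau}(v)+\tilde O(b^{-0.52})\varphi_b(w).\end{aligned}\tag{9}$$
Divide by $p_b(\xi)$ and note that $\varphi_b(w)/\varphi_b(\xi)=e^{-\psi}\le1$. Up to $\tilde O(\omega^2)$ the first line on the right becomes
$$e^{-\psi}\Big\{1+\frac\gamma6\Big(\frac{w^3-\xi^3}{B^2}-\frac{3(w-\xi)}B\Big)-\frac{2\rho w}B-\frac\gamma3\Big(\frac{vw^2}{B^2}-\frac{v+2w}B\Big)\Big\}.$$
Substituting $w=y+v$ and $\xi=y-v$ shows that this is the term subtracted in (5). The errors integrate to $\tilde O(b^{-0.02})$.

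It remains to integrate the term containing $\Omega-\rho$. By (6) and the Markov property, its quotient by $p_b(\xi)$ is
$$-2E\Big[(\Omega_y-\rho)\frac{y-\xi}{\sigma^2(b-\tau_y)}1_{[\tau_y\le b-b^{0.94}]}\ \Big|\ S_b=\xi\Big]+\tilde O(\omega^2).$$
The indicator selects an interval of values $y$, on which the fraction is increasing and $\lesssim\omega$. By the second mean value theorem, the integral of the variable inside the expectation is $\lesssim\omega\Sigma$, where
$$\Sigma=\sup_{y\le y_1}\Big|\int_0^y(\Omega_{y'}-\rho)\,dy'\Big|.$$

Let $l_1,l_2,\dots$ be the successive ladder heights of the unconditioned process. Up to $O(1)$, the last integral is a partial sum of the independent, bounded, centered variables $l_i^2/2-\rho l_i$. Since $El\ge\sigma^2/2$, Hoeffding's inequality [9] shows that at most $b^{0.52}$ terms occur and that $\Sigma\le b^{0.27}$, except with probability $C\exp(-b^{0.02}/C)$. This probability stays negligible after conditioning on $S_b=\xi$. The contribution is thus $\tilde O(b^{-0.11})$, which proves (ii).

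(iii) Apply (ii) to $p$ and $p'$ with $b=[K]$, $x=-1$ and the same number $[bp]$ of upward steps. The left sides differ by $\tilde O(1/K)$. On the right $P[m^0>x]=1$, and $\Pi\lesssim K^{-1/2}$ because $|\xi|\le2$.

Finally, by time reversal, $\sup(-S)$ given $S_b=\xi$ is distributed as $m-\xi$. The statement about $-S$ follows, since $\Pi$ changes sign when $a$ and $a'$ are exchanged. ∎

**3.** We now construct $Y$ and $\Delta$ on one probability space. For a dyadic interval $I$ let $I',I''$ be its left and right halves, and let $\lambda_I$ be the tent of height 1 over $I$. For a dyadic rectangle $R=I\times J\subset(0,T]\times(0,1]$ put $\lambda_R(t,s)=\lambda_I(t)\lambda_J(s)$ and
$$f_R=\tfrac14\{f(I'\times J')-f(I'\times J'')-f(I''\times J')+f(I''\times J'')\},$$
$$f^1(R)=f(I'\times J)-f(I''\times J),\qquad f^2(R)=f(I\times J')-f(I\times J'').$$
Each rectangle $R=(0,T]\times J$ is also used a second time, as a *root*, with $\lambda_R=(t/T)\lambda_J(s)$ and $f_R=\frac12f^2(R)$. In the Schauder expansion $\Delta=\sum\Delta_R\lambda_R$ the coefficients are independent centered normal variables with variance $|R|/16$, or $|R|/4$ for roots.

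Let $\mathcal G$ consist of those $R$ with both sides at least $2\delta$. Let $\mathcal R$ consist of those $R\in\mathcal G$ with $|R|\ge K^{1/20}/N$. Put
$$f^\circ=\sum_{R\in\mathcal G}f_R\lambda_R,\qquad f^\bullet=\sum_{R\in\mathcal R}f_R\lambda_R.$$
For $f=Y$ or $\Delta$, the function $f^\circ$ is the bilinear interpolation of $f$ on the square *grid* of mesh $\delta$. A grid cell meets only $\tilde O(1)$ members of $\mathcal G$.

Let $U_R$ be independent and uniform on $[-\frac12,\frac12]$, independent of the sample. Put
$$W=\sum_{R\in\mathcal R}U_R\lambda_R,\qquad V=\sum_{R\in\mathcal R}\frac{2\Delta(R)\Delta_R+\Delta^1(R)\Delta^2(R)}{4|R|}\,\lambda_R,$$
omitting the product $\Delta^1\Delta^2$ for roots. Then $V,W\lesssim1$. As a function of $\Delta$, $V$ is even and does not depend on $n$.

**Lemma 3.** *The process $\Delta$ can be constructed so that $\Delta^\bullet$ is a function of $Y^\circ$ and $(U_R)$, its other coefficients are independent of $(X_i)$ and $(U_R)$, and uniformly*
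$$\sqrt n\,(Y^\bullet-\Delta^\bullet)=V-W+\tilde O(K^{-1/40}).$$

*Proof.* Order $\mathcal R$ by decreasing $|J|$. For equal $|J|$ take the roots first, and then order by decreasing $|I|$. For $R$ with $|J|=2^{-k}$, condition on the first $k$ binary digits of all observations and on all earlier $Y_{R'}$ and $U_{R'}$.

Suppose that $R$ is not a root, and put $\mu=n|R|\ge K^{1/20}$. The conditioning determines the number $\nu$ of sample points in $R$. It also determines the differences $\nu',\nu''$ between the counts in the two halves of $R$, cut in $t$ and in $s$ respectively. We have
$$\nu=\mu+\sqrt n\,Y(R)+O(1),\qquad\nu'=\sqrt n\,Y^1(R)+O(1),\qquad\nu''=\sqrt n\,Y^2(R).$$
By (2), $\nu-\mu$, $\nu'$ and $\nu''$ are $O(L\sqrt\mu)$.

The digits of rank $k+1$ are fair coins, so the four quarter counts form a hypergeometric table. Its entries are $e_{ij}+(-1)^{i+j}x$, where
$$e_{ij}=\frac{(\nu\pm\nu')(\nu\pm\nu'')}{4\nu},\qquad x=\sqrt n\,Y_R-\frac{\nu'\nu''}{4\nu}.$$
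The probability of a table is inversely proportional to the product of the factorials of its entries. Now
$$e_{11}e_{22}=e_{12}e_{21},\qquad\sum e_{ij}^{-1}=\frac{16}\nu+\tilde O(\mu^{-2}),\qquad\sum(-1)^{i+j}e_{ij}^{-q}\lesssim\mu^{-q-1/2}\quad(q=1,2).$$
Let $\Phi$ be the standard normal distribution function. By Stirling's formula, each possible value $|x|\le L^2\sqrt\mu$ has probability
$$4\nu^{-1/2}\Phi'(4x/\sqrt\nu)\,(1+\tilde O(1/\mu)).$$
Here we used that the remaining values have total probability at most $2e^{-L^4/C}$, by Hoeffding's inequality for sampling without replacement. By the midpoint rule, both tails of $x+U_R$ at points of size $O(L\sqrt\mu)$ equal the corresponding normal tails times $1+\tilde O(1/\mu)$.

Let $\zeta_R$ be $\Phi^{-1}$ of the conditional distribution function of $\sqrt n\,Y_R+U_R$, evaluated at that variable. This is always defined, and it is standard normal and independent of the conditioning. The tail estimate gives
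$$\sqrt n\,Y_R+U_R=\frac{\nu'\nu''}{4\nu}+\frac{\sqrt\nu}4\zeta_R+\tilde O(\mu^{-1/2}).$$
Put $\Delta_R=\frac14\sqrt{|R|}\,\zeta_R$ and expand $\sqrt\nu$ about $\sqrt\mu$. Then
$$\sqrt n\,(Y_R-\Delta_R)=\frac{2Y(R)\Delta_R+Y^1(R)Y^2(R)}{4|R|}-U_R+\tilde O(\mu^{-1/2}).\tag{10}$$
For a root the conditional law is symmetric binomial. The same calculation with $\Delta_R=\frac12\sqrt{|R|}\,\zeta_R$ gives (10) without $Y^1Y^2$.

The $\zeta_R$ are independent, and we choose the rest of $\Delta$ independently. From (10) and (2) we first get $Y^\bullet-\Delta^\bullet\lesssim\varepsilon$. At the corners of the quarters of any $R\in\mathcal R$, all tents not indexed by $\mathcal R$ vanish. Hence $Y$ may be replaced by $\Delta$ on the right of (10), at a cost $\tilde O(\mu^{-1/2})$. Summation over $R$ completes the proof. ∎

Put
$$\hat\Delta=Y^\circ+(\Delta-\Delta^\circ).$$
Let $\mathcal F$ be generated by $Y^\circ$, $\Delta^\circ$ and $(U_R)$. Given $\mathcal F$, the sample has its conditional law given the counts in the grid cells. The process $\Delta-\Delta^\circ$ is independent of $\mathcal F$ and the sample. By (2) and Lemma 3, uniformly,
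$$Y-Y^\circ\lesssim\sqrt\delta,\qquad\Delta-\Delta^\circ\lesssim\sqrt\delta,\qquad\hat\Delta-\Delta\lesssim\varepsilon K^{1/40}.\tag{11}$$

We shall modify the sample in two ways. A superscript $i$ indicates that $X_i$ has been replaced by $X_i'$, where $(X_i')$ is a new independent sample. This changes $Y$ and $\hat\Delta$ by at most $\varepsilon$. For $0\le\theta\le K$, let $Y^\theta$ be formed from the observations $X_i+\theta/n$ modulo 1. It has the law of $Y$, and on $Q$
$$Y^\theta(t,s)=Y(t,s-\theta/n)-Y(t,1-\theta/n).\tag{12}$$

Fix $u_0=L^{C_0}\sqrt\delta$, and call a function *close* if it is within $u_0/4$ of $\Delta^\circ$ on $Q$. We take $C_0$ so large that $\Delta,\hat\Delta,\hat\Delta^i,Y,Y^i,Y^\theta$ are all close, and that $h^\pm$ oscillate by less than $u_0/4$ on grid cells.

When a superscript $\pm$ is omitted we mean $+$. The same definitions and arguments apply to the sign $-$ after negating the processes.

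Let $z_0=(t_0,s_0)$ be the first grid point of $Q$ maximizing $\Delta-h$ on the grid. Put
$$\mathcal N^\circ=\{z\in Q:\ \Delta^\circ(z)-h(z)\ge M(\Delta^\circ)-u_0\}.$$
Then $z_0\in\mathcal N^\circ\subset\mathcal N(2u_0)$. For close $f$, the supremum $M(f)$ may be taken over $\mathcal N^\circ$, and all grid maximizers of $f-h$ lie in $\mathcal N^\circ$.

Let $E_1$ be the event that $\mathcal N^\circ$ lies within distance $r_1$ of $z_0$. Let $E_0$ be the event that $\mathcal N^\circ$ lies within distance $r$ of $z_0$ and that there is no sample point in
$$(t_0-2r,t_0+2r]\times\big((s_0-2r,s_0+2r]\cup(1-r,1]\big).$$
Both events belong to $\mathcal F$, and $E_1$ depends only on $\Delta^\circ$. We claim that
$$PE_1^c\lesssim K^{-1/200},\qquad PE_0^c\lesssim K^{-3/2}.\tag{13}$$

Lemma 1(i) takes care of the conditions on $\mathcal N^\circ$. Let $(t^i,s^i)$ be the first grid maximizer of $Y^i-h$. It is independent of $X_i$, and its law does not depend on $i$. Suppose that $\mathcal N^\circ$ lies within $r$ of $z_0$ and that the $i$-th sample point lies in the forbidden set. Then $|i/n-t^i|\le3r$, and either $|X_i-s^i|\le3r$ or $X_i>1-r$. The probabilities of these events sum to at most $7r(6nr+1)\lesssim K^{-12}$. This proves (13).

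**4.** *Proof (Theorem 1).* In the first step we replace the indicators in (4) by a Lipschitz function. Put
$$\ell(f)=\tfrac12\{f(1,\eta)+f(1,1-\eta)\},\qquad\ell'(f)=\tfrac14\{f(1,\eta)-f(1,1-\eta)\},$$
$$x^\pm(f)=M^\pm(f)\mp\ell(f),\qquad\Psi(x^+,x^-,v)=\big(1-\Phi(x^+/\sqrt v)-\Phi(x^-/\sqrt v)\big)_+.$$
The covariance of $\ell(\Delta)$ with $\Delta(z)$ is $\eta/2$ for every $z\in Q$. So $\ell(\Delta)$ has variance $\eta/2$ and is independent of $\Delta-\ell(\Delta)$ on $Q$. Up to a negligible term, therefore,
$$PZ=E\Psi(x^+(\Delta),x^-(\Delta),\eta/2).\tag{14}$$

Let $w^+(f),w^-(f),w^0(f)$ be the three partial derivatives of $\Psi$ at $(x^+(f),x^-(f),\eta/2)$, taken as 0 if $x^++x^-=0$. They are $\lesssim1$. On either side of the plane $x^++x^-=0$ the second derivatives of $\Psi$ are also $\lesssim1$, for $v\ge\eta/4$. Put
$$E_*=[|M^+(\Delta)+M^-(\Delta)|>N^{-1/4}].$$
By Lemma 1(ii), $PE_*^c\lesssim K^{-5}$. On $E_*$ all close functions give points on the same side of the plane, so their weights $w$ differ by $\tilde O(\sqrt\delta)$.

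Let $\nu$ of the first $n$ observations lie outside $(\eta,1-\eta]$, and let $\nu_1$ of these lie in $[0,\eta]$. Then
$$\ell(Y)=\varepsilon(\nu_1-\nu/2),\qquad v_n:=\nu/4n=\eta/2+\varepsilon\ell'(Y).$$
Condition on the indices of these $\nu$ observations and on the values of all the others. This fixes $x^\pm(Y)$, while $\nu_1$ is symmetric binomial. With $\operatorname{saw}(y)=y-[y]-\frac12$, Stirling's formula gives the lattice expansion
$$P[\nu_1\le y]=\Phi(y')-2\nu^{-1/2}\operatorname{saw}(y)\Phi'(y')+\tilde O(1/\nu),\qquad y'=(2y-\nu)/\sqrt\nu.$$
Strict inequality changes only the values of $\operatorname{saw}$ at the integers, which will not matter.

For $|u|\le\varepsilon/K$, the event $[M^\pm(Y)<u]$ confines $\nu_1$ between two conditionally fixed thresholds. They are congruent modulo 1 to $\pm\sqrt n\,(u-M^\pm(Y))$. Consequently
$$\begin{aligned}P[M^\pm(Y)<u]={}&E\Psi(x^+(Y),x^-(Y),v_n)\\&+\varepsilon\sum_\pm E\,w^\pm(Y)\operatorname{saw}\big(\sqrt n\,(u-M^\pm(Y))\big)+\tilde O(\varepsilon/K).\end{aligned}\tag{15}$$
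When $|x^+(Y)+x^-(Y)|\le2|u|$ the conditional error is only bounded by $\tilde O(\varepsilon)$, but this case has probability $\lesssim K^{-5}$.

We show that the expectations in the second line of (15) are $\lesssim1/K$. They are unchanged if we replace $Y$ by $Y^\theta$ and average over $\theta\in[0,K]$.

If $s_0\notin[2\eta,1-2\eta]$, then (3), (c) and $|\ell(\Delta)|\le1/8H$ give $x(Y^\theta)\le-1/4H$. The weight $w(Y^\theta)$ is then negligible.

Otherwise we may assume $E_0\cap E_*$, and we may replace $w(Y^\theta)$ by $w(Y)$. For $t\le T$ with $|t-t_0|\le2r$, the number of $i\le nt$ with $X_i>1-\theta/n$ is constant. The part of $Q$ within $2r$ of $z_0$ still lies in $Q$ and contains $\mathcal N^\circ$ after a shift by $\theta/n$ in $s$. On these sets $h$ oscillates by $\tilde O(r^\alpha)$. So (12) gives
$$\sqrt n\,M(Y^\theta)\equiv\sqrt n\,M(Y)-\theta t_0+\tilde O(1/K)\pmod1.$$
Since $t_0\ge1$, the average of the sawtooth over $\theta$ is $\tilde O(1/K)$, as asserted.

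Now (4), (11), (14), (15) and Taylor's formula on $E_*$ yield
$$PZ_n-PZ=\sum_\pm E\,w^\pm(\Delta)\{x^\pm(Y)-x^\pm(\Delta)\}+\varepsilon E\,w^0(\Delta)\ell'(\Delta)+\tilde O(\varepsilon/K).\tag{16}$$

In the second step we pass from $Y$ to $\hat\Delta$. Put
$$\kappa(s)=\bar\rho(s)+\tfrac16=\rho(s)+\tfrac s3.$$
We shall find a functional $\Gamma$ of $\Delta$, not depending on $n$, such that
$$E\,w(\Delta)\{x(Y)-x(\hat\Delta)\}=\varepsilon E\,w(\Delta)\{\Gamma-\kappa(s_0)\}+\tilde O(\varepsilon K^{-1/200}).\tag{17}$$

Since $\ell(Y)=\ell(\hat\Delta)$, the difference on the left is $M(Y)-M(\hat\Delta)\lesssim\varepsilon K^{1/2}$. At a cost $\tilde O(\varepsilon/K)$ we may replace $w(\Delta)$ by the $\mathcal F$-measurable weight $w(\Delta^\circ)$ and restrict to $E_0$. It is thus enough to compute the conditional expectation of this difference given $\mathcal F$, on $E_0$.

Let $\mathcal W$ be the part of $Q$ within distance $r_1$ of $z_0$ if $E_1$ occurs, and within distance $r$ otherwise. It contains $\mathcal N^\circ$. For $f=Y$ and $f=\hat\Delta$ we have on $\mathcal W$
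$$f(t,s)=f(t,s_0)+f(t_0,s)-f(z_0)+\tilde O(\varepsilon/K).$$
Indeed, for $Y$ the defect is $O(\varepsilon nr^2)$, since the rectangle involved contains no sample point. For $\Delta$ it is $\lesssim r$ by (2). Interpolation preserves both bounds. Also $h$ oscillates by $\tilde O(\varepsilon/K)$ on $\mathcal W$; this is where $\alpha>\frac12$ is needed. Hence
$$M(f)=\sup_tf(t,s_0)+\sup_sf(t_0,s)-Y(z_0)-h(z_0)+\tilde O(\varepsilon/K),\tag{18}$$
with the suprema taken over the two segments of $\mathcal W$ through $z_0$.

Consider one of these segments. The grid divides it into intervals $I$. Let $m_I$ and $m_I^0$ be the suprema of $Y$ and $\hat\Delta$ over $I$. Given $\mathcal F$, the $m_I$ are independent, and so are the $m_I^0$. After subtracting the value at the left end of $I$ and multiplying by $\sqrt n$, they become the variables of Lemma 2:

- on the segment $s=s_0$, those of the walk with $p=s_0$ and $b=n\delta+O(1)$;
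- on the segment $t=t_0$, those of the Poisson process with $b=[nt_0]\delta$.

The bridges of $\hat\Delta$ actually have total variance $B_I=\delta s_0(1-s_0)$ or $B_I=\delta t_0$. This differs from $\sigma^2b/n$ by a factor $1+O(1/K)$, which changes $m_I^0$ by only $\tilde O(\varepsilon K^{-1/2})$. The condition on $\xi$ holds by (2).

By Lemma 2(i), the conditional expectations of $\max m_I$ and $\max m_I^0$ differ by $\tilde O(\varepsilon)$. In view of (13) this is sufficient on $E_1^c$.

On $E_1$ there are $O(K^{1/100})$ intervals. Exchange $m_I^0$ for $m_I$, one interval at a time. With all expectations conditional on $\mathcal F$,
$$E\max_Im_I-E\max_Im_I^0=\sum_IE\{(m_I-y_I)_+-(m_I^0-y_I)_+\}.$$
Here $y_I$ is the maximum of the current variables on the other intervals, and it is independent of $m_I$ and $m_I^0$. Apply Lemma 2(ii) to each term. The errors add up to $\tilde O(\varepsilon K^{-1/100})$.

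The main term of Lemma 2(ii) is a Lipschitz function of the level and the two end values, with constant $\lesssim\delta^{-1/2}$ in the present units. Let $a_I,a_I'$ be the values of $\Delta$ at the ends of $I$, and let $y_I^*$ be the maximum of $\Delta$ over the other intervals of the segment. By (11) and the coupling of Lemma 2(i), these are within $\tilde O(\varepsilon K^{1/40})$ of the end values of $Y$ and of $y_I$. Substituting them costs $\tilde O(\varepsilon K^{1/100+1/40-1/2})$ in all.

After this substitution the coefficients of $-\bar\rho$ add up to 1, since almost surely exactly one interval carries the maximum of $\Delta$ on the segment. The two segments together thus contribute $-\bar\rho(s_0)-\frac16=-\kappa(s_0)$. The remaining terms form
$$\Gamma=1_{E_1}\sum_I\gamma_I\,E[\Pi(y_I^*;a_I,a_I',B_I)\mid\Delta^\circ],$$
where the sum runs over both segments, with $\gamma_I=1-2s_0$ on the first and $\gamma_I=1$ on the second. This functional does not involve $n$. As $\Gamma\lesssim K^{1/100}$, we may drop the restriction to $E_0$ and restore the weight $w(\Delta)$. This proves (17).

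For the sign $-$ the same argument gives $-\Gamma^--\kappa(s_0^-)$, where $\Gamma^-$ is formed in the same way from $-\Delta$ and $h^-$.

In the third step we pass from $\hat\Delta$ to $\Delta$. Let $z_*$ and $\hat z$ be the lexicographically first maximizers of $\Delta-h$ and $\hat\Delta-h$ on $Q$. We show that
$$E\,w(\Delta)\{x(\hat\Delta)-x(\Delta)\}=\varepsilon E\,w(\Delta)\{V(z_*)-\ell(V)\}+\tilde O(\varepsilon K^{-1/40}).\tag{19}$$

Put $\Xi=\sqrt n\,(Y^\circ-Y^\bullet)$ and $\Xi'=\sqrt n\,(\Delta^\circ-\Delta^\bullet)$. By Lemma 3,
$$\Lambda:=\sqrt n\,(\hat\Delta-\Delta)=V-W+\Xi-\Xi'+\tilde O(K^{-1/40}).$$
The functions $\Lambda,V,W,\Xi,\Xi'$ are bilinear on grid cells and $\lesssim K^{1/40}$. Over the distance $d=\delta K^{-1/5}$ they therefore vary by $\tilde O(K^{-7/40})$.

Let $E_2$ be the intersection of $E_*$ with the event $[\operatorname{diam}\mathcal N(L^C\varepsilon K^{1/40})\le d]$, for a large $C$. By Lemma 1, $PE_2^c\lesssim K^{-3/8}$. On $E_2$ the points $z_*$, $\hat z$ and all $\hat z^i$ are within $d$ of each other. We always have
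$$\varepsilon\Lambda(z_*)\le M(\hat\Delta)-M(\Delta)\le\varepsilon\Lambda(\hat z).$$
Write $\hat w=w(\hat\Delta)$. It follows that (19) holds with the additional term
$$\varepsilon E\,\hat w\,\{(\Xi-W-\Xi')(\hat z)-\ell(\Xi-W-\Xi')\}$$
on the right. The processes $W$ and $\Xi'$ are centered and independent of $\hat\Delta$, so they contribute nothing. Also $\ell(\Xi)=0$, since the tents in $\Xi$ vanish at $(1,\eta)$ and $(1,1-\eta)$. It remains to bound $E\,\hat w\,\Xi(\hat z)$.

All roots of $\mathcal G$ belong to $\mathcal R$. Let $\chi_R$ equal $\pm1$ on the quarters of $R$, with the signs used in $f_R$, and 0 elsewhere. Then
$$\Xi(z)=\sum_i\Xi_i(z,X_i),\qquad\Xi_i(z,x)=\tfrac14\sum_{R\in\mathcal G\setminus\mathcal R}\chi_R(i/n,x)\lambda_R(z).$$
Since $\int_0^1\Xi_i(z,x)\,dx=0$ and $\hat\Delta^i$ is independent of $X_i$, we have $E\,\hat w^i\,\Xi_i(\hat z^i,X_i)=0$. The event
$$G_i=[|\hat z-\hat z^i|\le d,\ |\hat w-\hat w^i|\le1/K]$$
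is invariant under the exchange of $X_i$ and $X_i'$. Therefore
$$\begin{aligned}E\,\hat w\,\Xi(\hat z)={}&E\sum_i1_{G_i}\{\hat w\,\Xi_i(\hat z,X_i)-\hat w^i\,\Xi_i(\hat z^i,X_i)\}\\&+E\sum_i1_{G_i^c}\,\hat w\,\{\Xi_i(\hat z,X_i)-\Xi_i(\hat z,X_i')\}.\end{aligned}$$
Only the $\tilde O(1)$ rectangles within distance $d$ of $\hat z$ enter these sums. By (2), each of them contains $\tilde O(K^{1/20})$ points of either sample. The $\lambda_R$ have Lipschitz constant at most $2/\delta$, so the first sum is $\lesssim K^{1/20-1/5}$. The second sum is $\lesssim K^{1/20}$ and vanishes on $E_2$. Thus $E\,\hat w\,\Xi(\hat z)\lesssim K^{-3/20}$, and (19) follows.

To conclude, combine (16), (17) and (19). For every $n\in[N,2N]$,
$$\sqrt n\,(PZ_n-PZ)=A_N+\tilde O(K^{-1/200}),\tag{20}$$
where, with all weights evaluated at $\Delta$,
$$A_N=E\,w^0\ell'(\Delta)+\sum_\pm E\,w^\pm\big\{\pm\big(V(z_*^\pm)-\ell(V)+\Gamma^\pm\big)-\kappa(s_0^\pm)\big\}.\tag{21}$$
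The number $A_N$ is the expectation of a functional of $\Delta$ whose definition does not involve $n$. The error in (20) is $O(N^{-c})$.

The value $n=2N$ belongs to two consecutive ranges, so $|A_{2N}-A_N|\le CN^{-c}$. Hence $A_N$ has a limit $A$, and $|A_N-A|\le CN^{-c}$. All estimates hold from some $N_0(\alpha,H)$ on, and (20) with $n=N_0$ gives $|A|\le C$. The values $n<N_0$ are covered by enlarging $C$. ∎

**5.** For symmetric bounds the leading term can be identified. Recall that
$$\kappa(s)=\frac s3+\frac{El^2}{2El}\qquad(0<s<1),$$
where $l$ is the first strictly positive value of the walk $k\mapsto kD_k(s)$. For instance $\kappa(\frac12)=\frac5{12}$. By Lemma 2(iii), $\kappa$ is continuous.

**Theorem 2.** *Let $g$ be real-valued, and let $g_1=-g$, $g_2=g$ satisfy* (a)–(c) *with $\alpha>\frac12$. Then*
$$PZ_n=P\big[|\Delta(t,s)|<t\,g(t,s)+\kappa(s)n^{-1/2}\text{ for all }t\ge1,\ 0<s<1\big]+O(n^{-1/2-c}).$$
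*Moreover $A(-g,g)>0$, so that $PZ_n-PZ$ is of exact order $n^{-1/2}$.*

*Proof.* Here $h^+=h^-$. Replacing $\Delta$ by $-\Delta$ exchanges the superscripts $+$ and $-$ in (21). It leaves $V$ and $w^0$ unchanged, and it changes the sign of $\ell'(\Delta)$. Therefore
$$A_N=-\sum_\pm E\,w^\pm\kappa(s_0^\pm).$$

Formula (14) applies to the probability in the statement, with $h^\pm+\varepsilon\kappa$ in place of $h^\pm$. This replacement changes $x^\pm(\Delta)$ by at most $\varepsilon$. By Lemma 2(iii), the change on $E_0^\pm$ equals $-\varepsilon\kappa(s_0^\pm)+\tilde O(\varepsilon K^{-1/50})$. Taylor's formula on $E_*$ shows that the probability equals $PZ+\varepsilon A_N+\tilde O(\varepsilon K^{-1/50})$. Comparison with (20) proves the first assertion.

For the second, put
$$\pi(u)=P[|\Delta(t,s)|<t\,g(t,s)+us\text{ for all }t\ge1\text{ and all }s]\qquad(u\ge0).$$
Gaussian measures are log-concave [1], so $\log\pi$ is concave. We have $\pi(0)>0$, because $g\ge1/2H$ and a centered Gaussian measure on a separable Banach space charges every ball about 0. We have $\pi(0)<1$ because $g$ is finite. Finally $\pi(u)\to1$ as $u\to\infty$, since almost surely $|\Delta|<tg$ outside a compact subset of $[1,\infty)\times(0,1)$.

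It follows that $\pi(u)-\pi(0)\ge c'u$ for some $c'>0$ and all small $u$. Since $\kappa(s)\ge s/3$, the first assertion gives $A\ge c'/3$. ∎

Finally, the uniform estimate of Theorem 1 fails for every $\alpha<\frac12$. Take the symmetric bounds given by
$$g(t,s)=1-n^{-\alpha}\operatorname{dist}(nt,\mathbb Z).$$
They satisfy (a)–(c) with $H=2$. The event $Z_n$ is the same as for $g\equiv1$, so $PZ_n=F(1)+O(n^{-1/2})$ by the Corollary. On the other hand $g=1-n^{-\alpha}/2$ midway between the points $k/n$, so (2) and (3) give $PZ\le F(1-n^{-\alpha}/4)$ up to a negligible term. The function $F$ is log-concave, lies strictly between 0 and 1, and tends to 1. Hence $F(1)-F(1-u)\ge c''u$ for small $u$, with $c''>0$, and $PZ_n-PZ$ is at least of order $n^{-\alpha}$. The case $\alpha=\frac12$ is not decided here.
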